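# Removing the bias from multiplicatively censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Xu, Li and Wang (J. Inequal. Appl. 2015:208) obtained $L^p$ rates for the bias and multiplicative censoring model which do not depend on the weight function $\omega$. We ask whether the bias can be removed from the data themselves: can $m$ biased censored observations be turned into $n$ unbiased censored ones, whatever the unknown density? Ordinary rejection sampling is unavailable, because the selection acts on a hidden variable. We show that the conversion is possible with total variation error $O(n/m)$ if $\omega$ has a square integrable derivative. If this condition fails away from the origin, the error tends to one whenever $m=O(n)$. The order $n/m$ is exact unless $\omega$ is nonincreasing. The error can tend to zero with $m=O(n)$ if and only if $\omega$ is nonincreasing and $x/\omega(x)$ is Lipschitz, and the critical value of $m/n$ is then $\omega(0+)\|(x/\omega)'\|_\infty$.

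**MSC:** 62B15; 62G07; 65C10

**Keywords:** multiplicative censoring; biased sampling; Le Cam deficiency; Bernoulli factory

## 1 Introduction and preliminary

### 1.1 Introduction

Let $X$ have an unknown density $f$ on $[0,1]$, and let $\omega>0$ be a known weight. In the bias and multiplicative censoring model of Abbaszadeh *et al.* [1], the data are independent copies of $Z=UY$. Here $U$ is uniform on $[0,1]$ and independent of $Y$, and $Y$ has the density

$$f_Y(x)=\frac{\omega(x)f(x)}{\theta},\qquad \theta=\theta_f:=\int_0^1\omega f. \tag{1.1}$$

The case $\omega=1$, in which one observes $UX$, is Vardi's model [3]. It has been studied by wavelet methods [4] and by Mellin transforms [5], among others. For a weight with bounded derivative, $L^2$ rates over Besov balls were found in [1] and $L^p$ rates by Hu *et al.* [2]. Remarks 2.5 and 2.7 of [2] compare these rates with those for $\omega=1$, and they agree up to logarithms.

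Without censoring, such an agreement has a simple explanation. Keeping each observation $Y$ with probability $\inf\omega/\omega(Y)$ produces an exact sample from $f$. This is von Neumann's rejection method [6]; see [7] for approximate versions. It costs a constant factor in sample size for every weight bounded away from zero and infinity. Efromovich [8] showed that even sharp minimax estimation from uncensored data needs no smoothness of $\omega$.

Under censoring, $Y$ is hidden and $\omega(Y)$ cannot be evaluated. This paper asks whether copies of $UY$ can nevertheless be converted into copies of $UX$, and at what price.

Let $\Delta(\lambda)$ be the least total variation error, uniform over all densities and asymptotic in $n$, with which $\lambda n$ copies of $UY$ yield $n$ copies of $UX$. For weights that are bounded away from zero and infinity and Lipschitz near the origin, our theorems give a complete classification.

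| Weight | Error |
|---|---|
| not in the Sobolev space $W_2^1(0,1)$ | $\Delta(\lambda)=1$ for every $\lambda$ |
| in $W_2^1(0,1)$, not nonincreasing | $\Delta(\lambda)$ has exact order $1/\lambda$ |
| in $W_2^1(0,1)$, nonincreasing, not Lipschitz | $0<\Delta(\lambda)=o(1/\lambda)$ |
| nonincreasing and Lipschitz | $\Delta(\lambda)=0$ above an explicit threshold, $\Delta(\lambda)>0$ below it |

For example, if $\omega(x)=1/(1+x)$, the threshold is $3$. If $\omega(x)=1+x$, no finite factor makes the error vanish. Without censoring, any factor above $2$ suffices for both weights.

The error in question is Le Cam's deficiency [9], so a bound on it applies to all decision problems with bounded loss. The classical comparisons for density estimation [10–12] pass through Gaussian experiments. They require smooth densities that are not too small, and can fail otherwise [13]. We assume nothing about the density. The closest earlier method we know is that of Lou, Bresler and Pananjady [14], who turn a signed kernel between two models into a Markov kernel by discarding its negative part. Our two models are also linked by a signed kernel, but its negative part is not small. We remove it by a Bernoulli factory [15, 16] fed with neighbouring sample points. We know of no earlier comparison of these two experiments.

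Section 1.2 fixes the notation and recalls two known results. Section 2 describes the sampler and states the theorems. Section 3 contains four lemmas, from which the theorems are derived in Section 4.

### 1.2 Some preparations

Let $\mathcal D$ be the set of all probability densities on $[0,1]$. For $\varphi\in L^1[0,1]$ and $0<x\le1$, put

$$S\varphi(x):=\int_x^1\frac{\omega(y)\varphi(y)}{y}\,dy,\qquad S_0\varphi(x):=\int_x^1\frac{\varphi(y)}{y}\,dy .$$

The law $P_f$ of $UY$ has density $Sf/\theta$, and the law $Q_f$ of $UX$ has density $S_0f$. Write $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$. For $\mathcal F\subseteq\mathcal D$, the deficiency is

$$\delta_{\mathcal F}(m,n):=\inf_K\sup_{f\in\mathcal F}d_{TV}\bigl(KP_f^m,\;Q_f^n\bigr),$$

where $K$ runs over the Markov kernels from $[0,1]^m$ to $[0,1]^n$. We set $\delta:=\delta_{\mathcal D}$ and

$$\Delta(\lambda):=\limsup_{n\to\infty}\delta(\lceil\lambda n\rceil,n),\qquad\lambda\ge1 .$$

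Since observations may be ignored, $\delta_{\mathcal F}(m,n)$ is nonincreasing in $m$.

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, the constant depends only on $\omega$. The law of the Poisson process on $(0,1)$ with integrable intensity $v$ is denoted by $\mathrm{Poi}(v)$.

**Theorem 1.1** ([16], Theorem 1 as restated in Section 3) *For each $\varepsilon\in(0,\frac12)$ there are constants $C>0$, $\rho\in(0,1)$ and an algorithm which reads bits one at a time and has the following property. If the bits are i.i.d. with mean $\pi\in[0,\frac12-\varepsilon]$, it answers $1$ with probability $2\pi$ and $0$ otherwise, and the number $\tau$ of bits read satisfies $P(\tau>k)\le C\rho^k$ for all $k\ge0$.*

We call this algorithm the $\varepsilon$-factory.

**Theorem 1.2** (see [17]) *Superposition of independent Poisson processes, and independent marking, deletion or displacement of points, produce Poisson processes. Moreover, if $\Pi$ has law $\mathrm{Poi}(v)$, then:*

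(i) *given their number, the points of $\Pi$ in random order are i.i.d. with density $v/\int v$;*

(ii) *$\sum_{x\in\Pi}u(x)$ has mean $\int uv$ and variance $\int u^2v$, and $E\prod_{x\in\Pi}(1+u(x))=\exp\int uv$, whenever these integrals converge absolutely.*

Coupling two processes through a common part of intensity $\min(v_1,v_2)$ gives

$$d_{TV}\bigl(\mathrm{Poi}(v_1),\mathrm{Poi}(v_2)\bigr)\le\|v_1-v_2\|_1. \tag{1.2}$$

## 2 Main results

Weights that agree almost everywhere are identified. We use two assumptions, neither of which concerns $f$.

(A1) The weight $\omega$ is measurable and bounded away from zero and infinity.

(A2) The weight $\omega$ is absolutely continuous on $[0,1]$, and $\int_0^1x\,\omega'(x)^2\,dx<\infty$.

Every $\omega\in W_2^1(0,1)$ satisfies (A2). Multiplying $\omega$ by a constant does not change the model, so in the proofs we assume that

$$a:=1/\omega\quad\text{satisfies}\quad 0<\underline a\le a\le1$$

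for a constant $\underline a$.

Put $h:=Sf/\theta$ and $g:=S_0f/\theta$. Thus $h$ is the density of the data, and $g$ is proportional to the density we wish to sample from. The function $h$ is nonincreasing, $h(1)=0$, and $g(x)=-\int_x^1ah'$. Hence

$$\underline a\,h\le g\le h. \tag{2.1}$$

If $a$ is locally absolutely continuous on $(0,1]$, integration by parts gives

$$g=ah+b_+-b_-,\qquad b_\pm(x):=\int_x^1a'_\pm(z)h(z)\,dz, \tag{2.2}$$

where $a'_+$ and $a'_-$ are the positive and negative parts of $a'$. The term $b_-$ has to be subtracted, and it occurs as soon as $\omega$ increases somewhere.

Under (A1) and (A2), we define a sampler with parameters $\mu>0$ and $\eta\in(0,1)$. Its input is a pair of independent processes $\Pi_1,\Pi_2$ with law $\mathrm{Poi}(\mu h)$. Let $\varepsilon:=3\underline a/(10+8\|a'\|_1)$.

*Step 1.* Compute
$$\hat b_\pm(x):=\frac1\mu\sum_{z\in\Pi_1}a'_\pm(z)1_{\{z>x\}} .$$

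*Step 2.* Keep each $z\in\Pi_2$ with probability $a(z)$ and give it the bit $0$. Add a Poisson process of intensity $\mu\hat b_+$ with bits $0$, and one of intensity $\mu\hat b_-$ with bits $1$. List all these points as $x_1<\dots<x_N$, with bits $\beta_1,\dots,\beta_N$. Put $\beta_j=0$ for $j>N$.

*Step 3.* Mark each index $i\le N$ independently with probability $\eta$, and treat the marked indices in increasing order. For a marked $i$, run the $\varepsilon$-factory on consecutive bits $\beta_j,\beta_{j+1},\dots$, starting at the first unread position $j\ge i$. Retain $x_i$ if the answer is $0$.

The output is the set of retained points. It is defined to be empty if some run never stops. This sampler gives our first theorem.

**Theorem 2.1** *If* (A1) *and* (A2) *hold, then for all $m,n\ge1$,*
$$\delta(m,n)\lesssim\frac nm .$$

**Remark 2.1** Any procedure for $n$ unbiased censored observations, with loss in $[0,1]$, therefore yields one for $m$ biased observations whose risk is larger by at most $Cn/m$ at every $f$. The conversion does not refer to a function class, so it preserves adaptivity. Applying the theorem to the weight $1/\omega$ and the density $f_Y$ gives the same bound in the opposite direction.

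**Theorem 2.2** *Let* (A1) *and* (A2) *hold.*

(i) *If $\omega$ is not nonincreasing, then for all $m,n\ge1$,*
$$\delta(m,n)\sim\min\Bigl\{1,\frac nm\Bigr\}.$$
*The lower bound already holds for $\delta_{\mathcal F}$, where $\mathcal F$ is the convex hull of three fixed densities in $C_c^\infty(0,1)$.*

(ii) *If $\omega$ is nonincreasing, there is $c>0$ such that, as $\lambda\to\infty$,*
$$\Delta(\lambda)\lesssim\frac1\lambda\int_{\{x|\omega'(x)|>c\lambda\}}x\,\omega'(x)^2\,dx=o\Bigl(\frac1\lambda\Bigr).$$

**Remark 2.2** The class in (i) lies in every Besov ball $B^s_{r,q}(H)$ with $H$ large enough, and $f$ and $h$ are uniformly bounded on it. So the smoothness and boundedness assumptions of [1, 2] do not improve the order $n/m$.

The obstruction is also invisible to Fisher information. A perturbation $u$ of $h$ changes $g$ by $au+\int_x^1a'u$. The Cauchy–Schwarz inequality and the monotonicity of $h$ give, uniformly in $f$,
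$$\int\Bigl(au+\int_x^1a'u\Bigr)^2\frac{dx}{g}\lesssim\int\frac{u^2}{h}.$$

**Theorem 2.3** *Let* (A1) *hold, and suppose that $\omega\notin W_2^1(t,1)$ for some $t\in(0,1)$. Then for every $\lambda\ge1$,*
$$\lim_{n\to\infty}\delta(\lceil\lambda n\rceil,n)=1 .$$

**Remark 2.3** A single interior jump of $\omega$ is thus enough to rule out conversion at a constant factor. The weights covered by neither Theorem 2.1 nor Theorem 2.3 are irregular only at the origin. We do not determine the order of $\delta$ for them, although the next theorem includes them.

If $\omega$ is nonincreasing and $x/\omega(x)$ is Lipschitz, define

$$\lambda_\omega:=\omega(0+)\operatorname*{ess\,sup}_{0<x<1}\frac{\omega(x)-x\omega'(x)}{\omega^2(x)} .$$

For all other weights put $\lambda_\omega:=\infty$.

**Theorem 2.4** *Let* (A1) *hold. If $\lambda_\omega<\infty$, then*
$$\delta(m,n)\le P\bigl\{\mathrm{Bin}(m,1/\lambda_\omega)<n\bigr\},$$
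*so $\delta(\lceil\lambda n\rceil,n)$ tends to zero exponentially fast for $\lambda>\lambda_\omega$. If $1\le\lambda<\lambda_\omega\le\infty$, then*
$$\liminf_{n\to\infty}\delta(\lceil\lambda n\rceil,n)>0 .$$

**Remark 2.4** The function $(\omega-x\omega')/\omega^2$ is $T(1)$, where $T$ is the operator of [1, 2]. Its sample mean is the estimator of $1/\theta$ used there. In the proof of Theorem 2.4 it becomes, after normalization, the acceptance probability of an optimal sampler.

**Remark 2.5** Let $1/\omega(x)=1+(x-\frac12)_+^\gamma$. Then $\Delta\equiv1$ for $0<\gamma\le\frac12$, and $\Delta(\lambda)=0$ for large $\lambda$ when $\gamma\ge1$. For $\frac12<\gamma<1$,
$$\Delta(\lambda)\sim\lambda^{-\gamma/(1-\gamma)} .$$
The upper bound is Theorem 2.2(ii). For the lower bound, let $Y=\frac14$ with probability $1-\frac1n$ and $Y=y$ otherwise, where $y=\frac12$ or $y=\frac12+d$. The resulting laws of $UY$ and $UX$ are total variation limits of laws $P_f$ and $Q_f$, so they are admissible. The two biased samples are at distance at most $2dm/n$. The unbiased sample avoids $(\frac14,1]$ with probability tending to $\exp\{-(1-\frac1{4y})/\omega(y)\}$. Hence $2\Delta(\lambda)\ge cd^\gamma-2\lambda d$, and one takes for $d$ a small multiple of $\lambda^{-1/(1-\gamma)}$.

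Finally we return to the $L^p$ risk. For a class $\mathcal F$, let $R_n(\omega):=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_p^p$, where $\hat f$ is based on $n$ observations from the model with weight $\omega$.

**Corollary 2.1** *Let* (A1) *and* (A2) *hold, let $1\le p<\infty$, and let $\mathcal F\subseteq\mathcal D$ be any bounded subset of $L^p$. If $r_n>0$ is nonincreasing and $r_n=O(r_{2n})$, then*
$$R_n(\omega)=O(r_n^p)\iff R_n(1)=O(r_n^p).$$

**Remark 2.6** The agreement of rates seen in [2] therefore holds for the minimax rates over arbitrary classes, with no logarithmic loss. Neither $\omega'$ nor the density of $Z$ has to be bounded.

## 3 Lemmas

The first three lemmas analyse the sampler, and the fourth gives lower bounds. We begin with Step 3. Its bits are not identically distributed, and different runs compete for them. We control the competition by Kingman's martingale bound for the waiting time in a queue [18].

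**Lemma 3.1** *For each $\varepsilon\in(0,\frac12)$ there are $\eta_0\in(0,\frac12]$ and $C_\varepsilon$ with the following property. Let the bits $\beta_i$ be independent with means $\pi_i\in[0,1]$, where $\pi_i=0$ for $i>N$. Let $I\subseteq\{1,\dots,N\}$ satisfy $\pi_i\le\frac12-\varepsilon$ for $i\in I$. If $\eta\le\eta_0$, the set of indices retained in Step 3 is within total variation distance*
$$\eta\,(N-|I|)+C_\varepsilon\,\eta\sum_{i\ge1}|\pi_{i+1}-\pi_i|$$
*of the random subset of $I$ that contains each $i$ independently with probability $\eta(1-2\pi_i)$.*

*Proof* At the cost of $\eta(N-|I|)$, we may suppose that only indices in $I$ can be marked.

Take independent uniform variables $U_{i,k}$, $i\ge1$, $k\ge0$. Suppose that run $i$ has read $k$ bits and asks for the bit at position $j$. We give that bit the value $1_{\{U_{i,k}<\pi_j\}}$. No position is read twice, so this reproduces the law of Step 3.

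Define ideal runs by using $1_{\{U_{i,k}<\pi_i\}}$ instead. By Theorem 1.1, the ideal runs produce the random subset in the statement. Let $\tau_i$ be the length of ideal run $i$, with $\tau_i=0$ if $i$ is unmarked. The $\tau_i$ are independent, and $P(\tau_i>k)\le C\eta\rho^k$. Put
$$W_1:=0,\qquad W_{i+1}:=(W_i+\tau_i-1)_+ .$$
Until the first disagreement between a real and an ideal bit, run $i$ starts at position $i+W_i$. A first disagreement therefore requires a pair $(i,k)$ such that $\tau_i>k$ and $U_{i,k}$ lies between $\pi_i$ and $\pi_{i+W_i+k}$. The event $\{\tau_i>k\}$ and the variables $W_i$, $U_{i,k}$ are independent. Hence the probability of a disagreement is at most

$$C\eta\sum_{i\ge1}\sum_{k\ge0}\rho^kE|\pi_{i+W_i+k}-\pi_i|\le C\eta\sum_{k,l\ge0}\rho^k\sum_{i\ge1}|\pi_{i+l+1}-\pi_{i+l}|\,P(W_i+k>l). \tag{3.1}$$

Fix $\sigma>0$ with $e^\sigma\rho<1$. Then $Ee^{\sigma\tau_i}\le1+C'\eta$, where $C'$ depends only on $\varepsilon$. So $Ee^{\sigma(\tau_i-1)}\le1$ for $\eta\le\eta_0$, if $\eta_0$ is small enough. Since
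$$W_i=\max_{1\le j\le i}\sum_{l=j}^{i-1}(\tau_l-1),$$
the maximal inequality for nonnegative supermartingales gives $P(W_i>x)\le e^{-\sigma x}$. Thus (3.1) is at most
$$C\eta\sum_{i\ge1}|\pi_{i+1}-\pi_i|\sum_{k,l\ge0}\rho^k\min\{1,e^{-\sigma(l-k)}\},$$
and the last double sum is finite. □

The next lemma shows that an unbiased error in a Poisson intensity has only a second order effect. It is a process version of the classical bound for mixed Poisson distributions [19, Chapter 1].

**Lemma 3.2** *Let $v\ge0$ be integrable. Let $\xi\ge-v$ be a jointly measurable random function which vanishes where $v=0$ and satisfies $E\xi(x)=0$ for every $x$. Then the mixture $E\,\mathrm{Poi}(v+\xi)$ satisfies*
$$d_{TV}\bigl(E\,\mathrm{Poi}(v+\xi),\mathrm{Poi}(v)\bigr)\le\frac32E\int\frac{\xi^2}{v}.$$

*Proof* We may assume that the right side is finite. Fix $\xi$, put $s:=\int\xi^2/v$, and define
$$L:=e^{-\int\xi}\prod_{x\in\Pi}\Bigl(1+\frac{\xi(x)}{v(x)}\Bigr),\qquad \ell:=\sum_{x\in\Pi}\frac{\xi(x)}{v(x)}-\int\xi .$$
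Then $L$ is the likelihood ratio of $\mathrm{Poi}(v+\xi)$ to $\mathrm{Poi}(v)$. Let $E_v$ denote expectation when $\Pi$ has law $\mathrm{Poi}(v)$. By Theorem 1.2(ii),
$$E_vL=1,\quad E_v\ell=0,\quad E_vL^2=e^s,\quad E_v\ell^2=E_v(L\ell)=s .$$
Therefore $E_v(L-1-\ell)^2=e^s-1-s$, which is at most $s^2$ for $s\le1$. For $s>1$, we have $E_v|L-1-\ell|\le2+\sqrt s$. In both cases $E_v|L-1-\ell|\le3s$.

Now average over $\xi$. The term $\ell$ is linear in $\xi$, so its average is zero. Hence $E_v|EL-1|\le3Es$, which is the claim. □

**Lemma 3.3** *Let* (A1) *and* (A2) *hold. For all $f\in\mathcal D$, $\mu>0$ and $\eta\le\eta_0$, the output of Steps 1–3 is within total variation distance $C\eta$ of $\mathrm{Poi}(\eta\mu g)$, where $C$ depends only on $\omega$.*

*Proof* Almost surely all points lie in the interval $J:=\{h>0\}$, and we work on $J$. Put
$$w:=ah+\hat b_++\hat b_-,\qquad \pi:=\hat b_-/w,\qquad \hat g:=w(1-2\pi)=ah+\hat b_+-\hat b_- .$$
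Given $\Pi_1$, the points $x_i$ have law $\mathrm{Poi}(\mu w)$. Given also these points, their bits are independent with means $\pi(x_i)$. We bound the two terms in Lemma 3.1, and then remove the randomness of $\hat g$.

*The exceptional set.* Let $D:=|\hat b_+-b_+|+|\hat b_--b_-|$. By Theorem 1.2(ii), $E\hat b_\pm=b_\pm$. Since $h$ is nonincreasing,
$$ED^2(x)\le\frac2\mu\int_x^1a'^2h\le\frac{2h(x)}\mu\int_x^1a'^2 .$$
By (A2), it follows that
$$E\int_J\frac{D^2}{h}\le\frac2\mu\int_0^1xa'(x)^2\,dx\lesssim\frac1\mu. \tag{3.2}$$

Define $G:=\{x\in J: D(x)\le\underline a\,h(x)/4\}$. By (2.1) and (2.2),
$$w\le(1+\|a'\|_1)h+D,\qquad \hat g\ge\underline a\,h-D .$$
On $G$ these inequalities give $1-2\pi=\hat g/w\ge2\varepsilon$. On $J\setminus G$ we have $h\lesssim D$, so $w+g+D\lesssim D\lesssim D^2/h$. Hence
$$E\int_{J\setminus G}(w+g+D)\lesssim\frac1\mu. \tag{3.3}$$
In particular, the expected number of points $x_i$ outside $G$ is $\lesssim1$.

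*The variation of $\pi$.* Let $V(\cdot)$ denote the total variation of a function on $J$. For $z\in J$, the function $x\mapsto1_{\{x<z\}}/h(x)$ increases to $1/h(z)$ and then drops to zero. Its variation is at most $2/h(z)$. Consequently
$$E\,V(\hat b_\pm/h)\le\frac2\mu E\sum_{z\in\Pi_1}\frac{a'_\pm(z)}{h(z)}\le2\|a'_\pm\|_1 .$$
We have $\pi=\Phi(a,\hat b_+/h,\hat b_-/h)$, where $\Phi(t_1,t_2,t_3):=t_3/(t_1+t_2+t_3)$. The partial derivatives of $\Phi$ are bounded by $1/\underline a$ for $t_1\ge\underline a$ and $t_2,t_3\ge0$. Thus
$$E\,V(\pi)\le3\|a'\|_1/\underline a .$$

Apply Lemma 3.1 conditionally on $\Pi_1$ and the $x_i$, with $I:=\{i:x_i\in G\}$. The sum in that lemma is at most $V(\pi)+1$. After averaging, the output is within $C\eta$ of the mixture $E\,\mathrm{Poi}(\eta\mu\hat g1_G)$.

*The mixture.* Put $\xi_0:=(\hat g-g)1_G$ and $\xi:=\xi_0-E\xi_0$. Then $|\xi|\le\underline a\,h/2\le g$ and $E\xi^2\le ED^2$. Since $E\hat g=g$,
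$$\hat g1_G-(g+\xi)=-g1_{J\setminus G}-E\bigl[(\hat g-g)1_{J\setminus G}\bigr].$$
By (3.3), the expected $L^1$ norm of this function is $\lesssim1/\mu$. So by (1.2), replacing $\hat g1_G$ by $g+\xi$ changes the mixture by at most $C\eta$. Finally, Lemma 3.2, (2.1) and (3.2) give
$$d_{TV}\bigl(E\,\mathrm{Poi}(\eta\mu(g+\xi)),\mathrm{Poi}(\eta\mu g)\bigr)\le\frac32\eta\mu\,E\int_J\frac{D^2}{g}\lesssim\eta .\qquad\square$$

The last lemma concerns a population with a very rare component. An accurate conversion must respond to a single observation from that component, and this forces a positivity property.

**Lemma 3.4** *Let* (A1) *hold. Let $\mathcal F\subseteq\mathcal D$ be convex and contain a density $f_0$ that vanishes on $(x_0,1]$. Suppose that $(m/n)\,\delta_{\mathcal F}(m,n)\to0$ along a sequence of pairs with $m\ge n$. If $\varphi$ is a linear combination of elements of $\mathcal F$ with $S\varphi\ge0$, then for each Borel set $B\subseteq(x_0,1]$,*
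$$\int_BS_0\varphi\ge0 .$$
*If moreover $m/n\to\lambda<\infty$, then*
$$\theta_{f_0}\int_BS_0\varphi\le\lambda\int_0^1S\varphi .$$

*Proof* Write $\eta:=n/m\le1$, and choose kernels $K$ whose errors $e$ over $\mathcal F$ satisfy $e/\eta\to0$. Let $A$ be the event that at least one of the $n$ output points lies in $B$. Let $k(z_1,\dots,z_m)$ be the average of $K(z,A)$ over the permutations of $z$, and define
$$\kappa(z):=\int k(z,\cdot)\,dP_{f_0}^{m-1}\in[0,1].$$
Both assertions follow by linearity once we show that, for each $f\in\mathcal F$,
$$\frac1\eta\int\kappa\,Sf\longrightarrow\theta_{f_0}\int_BS_0f. \tag{3.4}$$

For $0\le t\le\frac12$, let $f_t\in\mathcal F$ be the density proportional to $(1-\frac tm)f_0/\theta_{f_0}+\frac tm f/\theta_f$. Then
$$P_{f_t}=\Bigl(1-\frac tm\Bigr)P_{f_0}+\frac tmP_f,\qquad Q_{f_t}(B)=\frac tm\,\frac{\theta_{f_t}}{\theta_f}\,Q_f(B),$$
and $\theta_{f_t}=\theta_{f_0}+O(t)$. Put $\gamma:=\theta_{f_0}Q_f(B)/\theta_f$ and $\psi(t):=KP_{f_t}^m(A)$. Since $Q_{f_t}^n(A)=1-(1-Q_{f_t}(B))^n$,
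$$|\psi(t)-\eta\gamma t|\le e+C\eta t^2. \tag{3.5}$$

On the other hand, $\psi(t)=\sum_{j=0}^mc_j(t)k_j$, where
$$c_j(t):=\binom mj\Bigl(\frac tm\Bigr)^j\Bigl(1-\frac tm\Bigr)^{m-j},\qquad k_j:=\int k\,d(P_f^j\otimes P_{f_0}^{m-j})\ge0 .$$
Here $k_0=\psi(0)\le e$ and $k_1=\int\kappa\,Sf/\theta_f$. Because $(1-\frac1{2m})^m\ge\frac12$, we have $c_j(t)\le2(2t)^jc_j(\frac12)$. Therefore
$$\sum_{j\ge2}c_j(t)k_j\le8t^2\psi(\tfrac12)\lesssim t^2(\eta+e).$$
Combining this with (3.5) and $t(1-t)\le c_1(t)\le t$, we obtain for $t>0$
$$\Bigl|\frac{k_1}{\eta}-\gamma\Bigr|\lesssim\frac e{\eta t}+t .$$
Pass to the limit along the sequence, and then let $t\to0$. This proves (3.4). □

## 4 Proofs

We prove the results in the order in which they were stated.

*Proof of Theorem 2.1* Take
$$\mu:=\frac m4,\qquad \eta:=\frac{64n}{\underline a\,m}. \tag{4.1}$$
Then $\eta\le\eta_0$ for $m\ge m_0:=\lceil64n/(\underline a\eta_0)\rceil$.

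Draw two independent Poisson numbers of mean $\mu$, and use that many observations to form $\Pi_1$ and $\Pi_2$. By Chebyshev's inequality, more than $m$ observations are needed with probability at most $2/m$. In that case we return the empty set. By Lemma 3.3, for $m\ge m_0$ we obtain from $m$ observations a point process within $C_1n/m$ of $\mathrm{Poi}(\eta\mu g)$.

By (2.1), $\eta\mu\int g\ge16n$. By Chebyshev's inequality again, the exact process $\mathrm{Poi}(\eta\mu g)$ has fewer than $n$ points with probability at most $1/(4n)$. Given that it has at least $n$ points, a random ordered selection of $n$ of them has law $Q_f^n$.

It remains to deal with the event that there are too few points. Given $2m$ observations, apply the construction to the first $m$. If at least $n$ points result, return a random ordered selection of $n$ of them. Otherwise apply to the other $m$ observations a kernel whose error is arbitrarily close to $\delta(m,n)$. This shows that
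$$\delta(2m,n)\le C_1\frac nm+\frac14\delta(m,n),\qquad m\ge m_0 .$$
Hence $d_j:=(2^jm_0/n)\,\delta(2^jm_0,n)$ satisfies $d_{j+1}\le2C_1+d_j/2$ and $d_0\le m_0/n\lesssim1$. So $d_j\lesssim1$ for all $j$. Monotonicity in $m$ gives the theorem for $m\ge m_0$. For $m<m_0$ it follows from $\delta\le1$. □

*Proof of Theorem 2.2* (i) The upper bound is Theorem 2.1. Since $\omega$ is continuous and not nonincreasing, there are open intervals $J_1,J_2\subset(0,1)$, with $J_1$ to the left of $J_2$, such that
$$\sup_{J_1}\omega<\inf_{J_2}\omega,\qquad 2x_0:=\inf J_1>0 .$$
Choose densities $f_0\in C_c^\infty(0,x_0)$ and $f_i\in C_c^\infty(J_i)$, $i=1,2$. Let $\mathcal F$ be their convex hull, and put
$$\varphi:=c_2f_2-c_1f_1,\qquad c_i:=\Bigl(\int\frac{\omega(y)f_i(y)}y\,dy\Bigr)^{-1}.$$
To the left of $J_2$ we have $c_2Sf_2=1\ge c_1Sf_1$, and elsewhere $Sf_1=0$. So $S\varphi\ge0$. On $B:=(x_0,2x_0)$, however,
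$$S_0\varphi=c_2\int\frac{f_2(y)}y\,dy-c_1\int\frac{f_1(y)}y\,dy\le\frac1{\inf_{J_2}\omega}-\frac1{\sup_{J_1}\omega}<0 .$$
By Lemma 3.4, the infimum of $(m/n)\delta_{\mathcal F}(m,n)$ over $m\ge n\ge1$ is positive. For $m<n$, use $\delta_{\mathcal F}(m,n)\ge\delta_{\mathcal F}(n,n)$.

(ii) Now $a'\ge0$. Take $m=\lceil\lambda n\rceil$, and choose $\mu,\eta,\Pi_1,\Pi_2$ as in the proof of Theorem 2.1. For large $\lambda$ we have $\eta\le\frac12$. Let $H:=\{z:za'(z)>1/(2\eta)\}$, and put
$$b(x):=\int_x^1a'1_Hh,\qquad\hat b(x):=\frac1\mu\sum_{z\in\Pi_1\cap H}a'(z)1_{\{z>x\}} .$$
Treat each $z\in\Pi_2$ as follows. With probability $\eta a(z)$, keep it. With probability $\eta za'(z)1_{\{z\notin H\}}$, replace it by a uniform point of $(0,z)$. Otherwise delete it. By (2.2), the result has law $\mathrm{Poi}(\eta\mu(g-b))$.

Add a Poisson process of intensity $\eta\mu\hat b$. By Lemma 3.2 and the variance computation leading to (3.2), the distance of the sum from $\mathrm{Poi}(\eta\mu g)$ is at most
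$$\frac32\eta\mu\,E\int\frac{(\hat b-b)^2}g\le\frac{3\eta}{2\underline a}\int_Hxa'(x)^2\,dx .$$
The passage between fixed and Poisson sample sizes costs at most $2/m+1/(4n)$, which tends to zero. Since $|a'|\le|\omega'|$, the assertion follows with $c=\underline a/128$. □

*Proof of Theorem 2.3* We construct many densities which the unbiased sample distinguishes and the biased sample does not. Fix $\zeta\in(0,1)$, $R>0$ and an integer $k\ge2$.

By (A1), $a\notin W_2^1(t,1)$. By the Riesz theorem, the functional $u\mapsto\int au'$ on $C_c^\infty(t,1)$ is then unbounded in the $L^2$ norm. Choose $u\in C_c^\infty(t,1)$ with
$$\|u\|_2\le\zeta,\qquad\int au'=-1,$$
and choose $y\in(t,1)$ to the right of its support. Define
$$v_0:=\frac12+\frac{1_{(y,1)}}{2(1-y)},\qquad v_s(x):=\frac{v_0(x)-s\,xu'(x)}{1+s\int u}.$$
For small $s\ge0$, $v_s$ is a density. Take it as $f_Y$, so that $f$ is proportional to $av_s$. Denote the corresponding laws by $P_s$ and $Q_s$. We use the values $s_j:=jR/\sqrt n$, $1\le j\le k$, with $n$ large.

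The density of $P_s$ is $(h_0+su)/(1+s\int u)$, where $h_0$ is the density of $P_0$. Since $h_0\ge\frac12$ on $(0,y)$, we have $\chi^2(P_s,P_0)\le8s^2\zeta^2$ for $s\le\frac12$. As $m=\lceil\lambda n\rceil\le2\lambda n$,
$$d_{TV}(P_{s_j}^m,P_0^m)\le\bigl(e^{16\lambda k^2R^2\zeta^2}-1\bigr)^{1/2}=:\alpha. \tag{4.2}$$

Put $g_0(x):=\int_x^1a(z)v_0(z)z^{-1}dz$. The density of $Q_s$ is proportional to $g_0(x)-s\int_x^1au'$, which equals $g_0+s$ on $(0,t)$. Let $A_1$ and $A_2$ be the integrals of $g_0$ over $(0,t/2)$ and $(t/2,t)$. From $v_0\ge\frac12$ and (2.1),
$$A_1-A_2\ge\frac{\underline a\,t^2}8,\qquad\frac{\underline a\,t}2\le A_1+A_2\le\int_0^1g_0\le1 .$$
Under $Q_s$, the conditional probability of $(0,t/2)$ given $(0,t)$ is
$$\frac12+\frac{A_1-A_2}{2(A_1+A_2+st)} .$$
For large $n$, its values at $s_1,\dots,s_k$ are separated by at least $cR/\sqrt n$, and $Q_{s_j}((0,t))\ge c$. Here $c>0$ depends only on $\underline a$ and $t$, and not on $u$.

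Estimate this conditional probability by its relative frequency, and select the nearest of the $k$ values. By Chebyshev's inequality, this gives disjoint events $E_1,\dots,E_k$ with
$$Q_{s_j}^n(E_j)\ge1-CR^{-2}-o(1),$$
where $C$ depends only on $\underline a$ and $t$.

For any kernel $K$, some $j$ satisfies $KP_0^m(E_j)\le1/k$. By (4.2), $KP_{s_j}^m(E_j)\le1/k+\alpha$ for this $j$. Hence
$$\liminf_{n\to\infty}\delta(\lceil\lambda n\rceil,n)\ge1-CR^{-2}-\frac1k-\alpha .$$
Let $\zeta\to0$, and then $R,k\to\infty$. □

*Proof of Theorem 2.4* Suppose that $\lambda_\omega<\infty$. Then $a'\ge0$ and
$$M:=\operatorname*{ess\,sup}_z\bigl(a(z)+za'(z)\bigr)=\lambda_\omega/\omega(0+).$$
Given an observation $z$, return $z$ with probability $a(z)/M$, a uniform point of $(0,z)$ with probability $za'(z)/M$, and nothing otherwise. By (2.2), the returned point has subprobability density $g/M$. So each observation independently yields a draw from $Q_f$ with probability $1/(\theta M)\ge1/\lambda_\omega$. This proves the binomial bound, and Hoeffding's inequality gives the exponential decay.

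Conversely, let $\lambda\ge1$ and suppose that $\delta(\lceil\lambda n\rceil,n)\to0$ along a subsequence. We show that $\lambda_\omega\le\lambda$. By Theorem 2.3, $a$ is locally absolutely continuous on $(0,1]$.

Fix $x_0\in(0,1)$, and apply Lemma 3.4 with $\mathcal F=\mathcal D$ and $f_0$ uniform on $(0,x_0)$. For $0\le u\in C_c^\infty(x_0,1)$, the function $\varphi(x):=-xa(x)u'(x)$ satisfies
$$S\varphi=u,\qquad S_0\varphi(x)=a(x)u(x)+\int_x^1a'u .$$
First take $B=(x_0,x_1)$, with $x_1>x_0$ to the left of the support of $u$. The first inequality of the lemma gives $\int a'u\ge0$. Since $u$ and $x_0$ are arbitrary, $\omega$ is nonincreasing.

Next take $B=(x_0,1]$. The second inequality gives
$$\theta_{f_0}\int\bigl(a(z)+(z-x_0)a'(z)\bigr)u(z)\,dz\le\lambda\int u .$$
Thus $\theta_{f_0}(a(z)+(z-x_0)a'(z))\le\lambda$ for almost every $z>x_0$. Let $x_0\to0$ along a sequence. Then $\theta_{f_0}\to\omega(0+)$, and so
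$$0\le\omega(0+)\,(za(z))'\le\lambda\quad\text{almost everywhere}.$$
Hence $z/\omega(z)$ is Lipschitz and $\lambda_\omega\le\lambda$. □

*Proof of Corollary 2.1* We use majority voting and then intersect confidence sets of different levels, a device taken from [20]. Constants may now depend on $p$, $\mathcal F$ and $(r_n)$. Randomized estimators may be used, because the loss is convex.

Assume that $R_n(1)\lesssim r_n^p$. The doubling condition gives $\beta>0$ such that $r_n\lesssim(m/n)^\beta r_m$ for $n\le m$.

Consider $m$ biased observations, with $m$ large. For each $1\le k\le k_0:=\lfloor cm\rfloor$, form $k$ disjoint blocks of size $\lfloor m/k\rfloor$. If $c>0$ is small, Theorem 2.1 converts each block into $\lfloor cm/k\rfloor$ unbiased observations with error at most $\frac18$. By Markov's inequality we obtain $k$ independent estimators, each at $L^p$ distance less than $\rho_k:=Ck^\beta r_m$ from $f$ with probability at least $\frac34$.

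Let $G_k$ be the set of functions at distance less than $\rho_k$ from more than half of these estimators. It is open and has diameter at most $2\rho_k$. Hoeffding's inequality gives $P(f\notin G_k)\le e^{-k/8}$.

Let $j\le k_0+1$ be the least index for which $\mathcal F\cap\bigcap_{j\le k\le k_0}G_k$ is nonempty. Let $\hat f$ be the first element of this set in a fixed countable dense subset of $\mathcal F$. If $f$ belongs to all of $G_k,\dots,G_{k_0}$, then both $f$ and $\hat f$ lie in $G_k$. So $P(\|\hat f-f\|_p>2\rho_k)\lesssim e^{-k/8}$ for $k\le k_0$. Since $\mathcal F$ is bounded and $r_m\gtrsim m^{-\beta}$,
$$E\|\hat f-f\|_p^p\lesssim r_m^p\sum_{k\ge1}k^{\beta p}e^{-k/8}+e^{-k_0/8}\lesssim r_m^p .$$
The converse is proved in the same way, using the reverse conversion of Remark 2.1. □
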